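# When Can Agents Learn by Analogy? A Correction and a Short Proof of the Greedy Inference Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Inference Model (GIM) of Sun and Huang estimates a fraction of the state-action pairs of a Markov decision process and infers the others by matrix completion. Their main theorem bounds its sample complexity. We show that this theorem is false for the algorithm as printed: the exploration rule can need superpolynomially many episodes, even with rank-one dynamics. We replace that rule and give a short proof of the claimed bound, with the same completion problem, completion fraction, known threshold and success probability. The proof quotes no matrix completion theorem. When the known pairs fill whole rows and columns, the normal equations give a formula for each missing entry, and we expand it once.

**Keywords:** Model-based reinforcement learning; Matrix completion; Sample complexity

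## 1 Introduction

A model-based reinforcement learning (RL) agent usually learns each state-action pair by visiting it many times. Sun and Huang [1] proposed to learn only a fraction of the pairs in this way, and to infer the rest from low-rank structure. For example, suppose that $M_{sa}$, the probability of reaching a fixed state from the pair $(s,a)$, forms a rank-one matrix. For any state $i$ and action $j$ with $M_{ij}\ne0$,

$$M_{sa}=M_{sj}\,M_{ij}^{-1}\,M_{ia}.$$

One row and one column therefore determine the matrix.

A guarantee built on this idea must meet two challenges.

- *Reaching the pairs.* The agent has to collect its samples before it knows how to move around.
- *Being accurate everywhere.* A planner can exploit a single badly inferred pair, so a small average error is not enough.

The proof in [1] has a gap at each point. Our contributions are the following.

- We give a **counterexample to the theorem as printed** (Proposition 1). The literal statement cannot be proved, and the exploration rule has to change.
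- We prove **the claimed bound for GIM with a repaired exploration phase** (Theorem 2), under weaker conditions on the completion fraction and the known threshold. We take the horizon $H$ to be at least twice the diameter $D$. The statement in [1] asks for $D<H$, but its proof assumes $H\gg D$.
- We replace the matrix completion theorem used in [1] by **one elementary identity** (Lemma 3). The only outside tools are McDiarmid's inequality and the matrix Chernoff bound.

## 2 Related Work

### 2.1 RL Algorithms

**Planned exploration.** Our navigation rule and its analysis follow $E^3$ [3] and RMax [4]. Tarbouriech et al. [5] study the collection of prescribed samples in general. In the reset-free setting they obtain a smaller start-up cost by a longer argument. Our counterexample is a low-rank version of the classical chain with resets [6].

**PAC RL.** As [1] notes, tabular algorithms such as [7] have a better dependence on the number of states. They do not infer the dynamics of unvisited pairs, which is the subject here. We know of no earlier correction or second proof of the theorem of [1].

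### 2.2 Spectral Methods

**Matrix completion.** The analysis in [1] rests on the Frobenius-norm guarantee of Keshavan, Montanari and Oh [2]. We start instead from the skeleton, or CUR, decomposition [8]. Uniform sampling of its rows and columns is analyzed in [9], and its stability in [10].

**Anchors in RL.** Shah et al. [11] complete $Q$-functions from anchor states and actions. Sam, Chen and Yu [12] show that random anchors suffice under incoherence. Both assume a generative model. We borrow their sampling pattern.

**First-order expansions.** Two results are closest to Lemma 3. L. Huang [13] obtains the same three-term linear part for CUR with an SVD-truncated intersection, with a remainder bounded in unitarily invariant norms. Yan and Wainwright [14] give entrywise guarantees for an SVD-based estimator on the same pattern under Gaussian noise, by a leave-one-block-out argument. Lemma 3 is deterministic and entrywise, and it concerns the least-squares problem posed in [1].

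## 3 Notations and Problem Setup

### 3.1 Notations for RL

The Markov decision process (MDP) has $S$ states, $A$ actions, rewards in $[0,1]$ and episodes of $H$ steps. Put $n=\min\{S,A\}$ and $N=\max\{S,A\}\ge2$. The value $V^\pi$ is the expected average reward of an episode, and $\pi$ is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$. As in [1], the agent knows a *diameter* $D$: from any state, any other state can be reached in at most $D$ steps in expectation.

The *dynamic matrices* $M^1,\dots,M^{S+1}$ have size $S\times A$. For $k\le S$ we set $M^k_{sa}=p(k\mid s,a)$, and $M^{S+1}_{sa}$ is the mean reward. The dynamics of a pair $\omega=(s,a)$ form the vector $\theta_\omega=(M^k_\omega)_k\in\mathbb R^{S+1}$.

A visit to $\omega$ yields an *observation*: the indicator vector of the next state, followed by the reward. It has mean $\theta_\omega$ and $\ell_1$ norm at most $2$.

### 3.2 Notations for Spectral Methods

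We write $M_{IJ}$ for a submatrix, $M^+$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or operator norm. For a set $\mathcal K$ of pairs, $\|M\|_{\mathcal K}^2=\sum_{\omega\in\mathcal K}M_\omega^2$.

Every nonzero dynamic matrix, with compact SVD $U\Sigma V^\top$, is assumed to have rank $d\le r$ and condition number $\sigma_1/\sigma_d\le\kappa$. It is also $(\mu_0,\mu_1)$-incoherent in the sense of [2], from which [1] takes the definition. For unit singular vectors, and with $\nu=\mu_0r$, this means

$$\|U_i\|^2\le\frac\nu S,\qquad \|V_j\|^2\le\frac\nu A,\qquad |M_{ij}|\le\mu_1\sigma_1\sqrt{\frac r{SA}},$$

where $U_i$ and $V_j$ denote rows. Summing the first inequality over $i$ shows that $\nu\ge1$.

### 3.3 The Claim of Sun and Huang

In GIM a pair is *known* after $m$ visits, and a state is *$\rho$-known* once $\rho A$ of its pairs are known. Exploration is by *$\beta$-curious walking*. At each step the agent acts uniformly at random with probability $\beta$. Otherwise:

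- in a state that is not $\rho$-known, it plays its most-tried unknown action;
- in a $\rho$-known state, it maximizes the empirical probability that the next state is not $\rho$-known. We score an untried action as $0$.

When the known set $\mathcal K$ has $\rho SA$ pairs, GIM completes each empirical matrix $Y$ by solving

$$\text{minimize }\|X-Y\|_{\mathcal K}\quad\text{subject to }\operatorname{rank}X\le d.\tag{1}$$

It then plans in the completed model. We take $d$ to be the rank of the matrix being completed. Appendix A.3 shows how to read $d$ from the data.

The main theorem of [1] ("Sample Complexity of GIM") takes

$$\rho\ge\Omega\!\left(\frac{\kappa^2}{\sqrt{SA}}\max\Big\{\mu_0r\sqrt{\tfrac Nn}\log n,\ \mu_0^2r^2\tfrac Nn\kappa^4,\ \mu_1^2r^2\tfrac Nn\kappa^4\Big\}\right),\qquad m=\Theta\!\left(\frac{\kappa^4rSH^2N}{\rho A\epsilon^2}\right).\tag{2}$$

It asserts that, with probability at least $1-\delta-n^{-3}$, the number of episodes that are not $\epsilon$-optimal is

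$$O\!\left(\frac{\kappa^4rS^2NHD}{(1-\beta)\epsilon^2}\log\frac1\delta\right).\tag{3}$$

In [1] the condition on $m$ is written as a lower bound. Since (3) does not involve $m$, we read it as fixing the order of $m$. As usual, (3) is read for $\delta\le1/2$.

## 4 Motivations

**Does curious walking find an unknown pair within $D$ steps?**

The proof in [1] assumes that it does. The diameter guarantees that some policy does so in expectation. But curious walking looks only one step ahead, and one random action can undo a long journey.

**Proposition 1 (Failure of curious walking).** *Fix $\rho\in(0,1]$, $\beta\in[0,1)$ and the constants in (2). Let ties be broken arbitrarily if $\beta>0$, and uniformly at random if $\beta=0$. For every large even $L$ there is an MDP with*

$$S=A=L^6,\quad D\le L^7,\quad H=L^8,\quad r=\kappa=1$$

*for which $\rho$ satisfies (2), and on which the following holds. With $\epsilon=1/(2L)$ and $m$ as in (2), with probability $1-o(1)$, GIM has $e^{\Omega(L)}$ episodes that are not $\epsilon$-optimal.*

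Here (3) is polynomial in $L$, so the printed theorem is false. The proof is in Appendix B.

**Does the quoted completion theorem control every pair?**

It does not. The theorem of [2] requires a uniformly random set of entries, and [1] does not show that the walk produces one. It also bounds only the root mean square error, which [1] then uses as a bound for each pair. We avoid both difficulties by letting the agent choose $\mathcal K$ in advance.

## 5 Greedy Inference with Anchors

Put $b=\lceil2D\rceil$ and $m_0=400Sb^2$.

**Algorithm (Anchored GIM).**

1. **Choose anchors.** Draw uniformly a set $I$ of $\lfloor\rho S/2\rfloor$ states and a set $J$ of $\lfloor\rho A/2\rfloor$ actions. Let $\mathcal K=\{(s,a):s\in I\text{ or }a\in J\}$, so that $|\mathcal K|\le\rho SA$. The *quota* of a pair is $m$ in $\mathcal K$ and $m_0$ elsewhere. A pair is *open* while it has fewer visits than its quota.
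2. **Explore.** Cut each episode into blocks of $b$ steps, acting arbitrarily in leftover steps. With probability $\beta$, spend a block acting at random. Otherwise follow a policy that maximizes the estimated probability of playing a currently open pair during the block. This estimate uses the first $m_0$ observations of each non-open pair. Stop after the first episode at whose end no pair of $\mathcal K$ is open.
3. **Complete.** On $\mathcal K$, estimate the dynamics by averaging the first $m$ observations. Fill in the other entries of each dynamic matrix from any minimizer of (1), or arbitrarily if none exists.
4. **Exploit.** Replace each estimated vector by an $\ell_1$-nearest valid one, that is, a distribution followed by a number in $[0,1]$. From then on, follow an optimal policy $\tilde\pi$ of this model.

Steps 1 and 2 are the repair. Steps 3 and 4 are those of GIM, with two conventions: known entries keep their empirical values, and the estimates are made valid before planning. Observations outside $\mathcal K$ are used only for navigation.

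## 6 Theoretical Analysis on Sample Complexity

**Assumption.** $H\ge2D$.

This makes precise the condition $H\gg D$ invoked in [1] at the end of the proof of the lemma "Sample Complexity in terms of $m$". We do not need the assumption of [1] on the distribution of the noise.

**Theorem 2 (Sample complexity of Anchored GIM).** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, $\beta\in[0,1)$ and $\rho\le1$, and suppose that*

$$\rho n\ge C(\kappa^2\nu^2+\nu\log N),\qquad m\ge CSH^2/\epsilon^2.\tag{4}$$

*Then, with probability at least $1-\delta-N^{-3}$, the policy $\tilde\pi$ is $\epsilon$-optimal and exploration ends within*

$$O\!\left(\frac D{(1-\beta)H}\Big(\rho SAm+S^2AD^2+\log\frac1\delta\Big)\right)\tag{5}$$

*episodes. In particular, under (2) with large enough constants, Anchored GIM satisfies (3).*

**Remark.** To see the last sentence, note that (2) makes $\rho n$ at least a large multiple of both $\kappa^2\nu\log n$ and $\kappa^6\nu^2\sqrt{N/n}$. Since $\log N\le\log n+\sqrt{N/n}$, the first condition in (4) follows. The second follows from $\kappa^4rN/(\rho A)\ge1$. Finally, $\rho SAm=\Theta(\kappa^4rS^2NH^2/\epsilon^2)$ dominates $S^2AD^2$, so (5) gives (3).

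*Proof sketch.* Each planned block plays an open pair with probability at least $1/4$, which gives (5). The error of an inferred entry is a linear function of the noise plus a product of two small factors. Incoherence makes the linear part obey the same bound as the error of a known pair. Cauchy–Schwarz controls the products. The full proof is in Appendix A.

*Comparison with Sun and Huang.* The parameter $\mu_1$ plays no role. With the least $m$ allowed by (4), the $\epsilon$-dependent term of (5) is of order $\rho S^2AHD/((1-\beta)\epsilon^2)$. This saves a factor $\kappa^4rN/(\rho A)$ over (3).

The repair has a computational price. Step 2 plans repeatedly, so the separate claim of [1] that one dynamic programming operation suffices does not carry over. We make no claim about the cost of solving (1).

## 7 Conclusion

The bound of Sun and Huang fails for curious walking. It holds once the agent chooses its known pairs as whole rows and columns and plans its way to them. With this choice, the accuracy of the inferred model follows from the normal equations and standard concentration.

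## References

1. Y. Sun and F. Huang. Can agents learn by analogy? An inferable model for PAC reinforcement learning. *AAMAS*, 2020. arXiv:1912.10329.
2. R. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *JMLR* 11, 2010.
3. M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
4. R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.
5. J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021. arXiv:2007.06437.
6. S. Koenig and R. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.
7. C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: towards accountable reinforcement learning. *ICML*, 2019.
8. S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261, 1997.
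9. J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.* 34, 2013.
10. K. Hamm and L. Huang. Perturbations of CUR decompositions. arXiv:1908.08101.
11. D. Shah, D. Song, Z. Xu and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*, 2020.
12. T. Sam, Y. Chen and C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569.
13. L. Huang. Revisiting CUR perturbation analysis: a local tangent-space expansion. arXiv:2605.13437.
14. Y. Yan and M. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
15. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
16. J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3, 2011.
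17. T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## Appendix A: Proof Details of Theorem 2

The symbol $\lesssim$ hides absolute constants that do not depend on $C$. We quote two standard inequalities.

- **McDiarmid [15].** Let $F$ be a function of independent variables that changes by at most $a_i$ when the $i$-th variable changes. Then $\Pr(F>\mathbb EF+t)\le\exp(-2t^2/\sum_i a_i^2)$.
- **Matrix Chernoff [16, Theorem 2.2].** Let $U\in\mathbb R^{S\times d}$ have orthonormal columns and $\|U_i\|^2\le\nu/S$ for all $i$. Let $I$ be a uniformly random set of rows of a given size. Then $\lambda_{\min}(U_I^\top U_I)\ge|I|/(2S)$ except with probability at most $d\,e^{-|I|/(8\nu)}$.

### A.1 Three Lemmas

**Lemma 3 (Completion from rows and columns).** *Let $\mathcal K$ consist of the rows $I$ and the columns $J$. Suppose that $M$ and $B=M_{IJ}$ both have rank $d\ge1$, and that $\sigma_d(B)\ge\sigma>0$. Let $Y=M+Z$ with $\zeta=\|Z\|_{\mathcal K}\le\sigma/4$. For $s\notin I$ and $a\notin J$, put*

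$$w^\top=M_{sJ}B^+,\qquad v=B^+M_{Ia},\qquad \Lambda=Z_{sJ}v+w^\top Z_{Ia}-w^\top Z_{IJ}v,$$

$$f=\|Z_{sJ}\|+2\zeta\|w\|,\qquad g=\|Z_{Ia}\|+2\zeta\|v\|.$$

*Then (1) has a minimizer, and every minimizer $X$ satisfies*

$$|X_{sa}-M_{sa}-\Lambda|\le5fg/\sigma.$$

*Proof.* Let $X$ have rank at most $d$ and fit at least as well as $M$, so that $\|X-Y\|_{\mathcal K}\le\zeta$. Then $\Delta=X_{IJ}-B$ has norm at most $2\zeta\le\sigma/2$. Hence $X_{IJ}$ has rank $d$, and $G=X_{IJ}^+$ has norm at most $2/\sigma$. The rows $I$ and the columns $J$ therefore span the rows and columns of $X$, which gives the skeleton identity

$$X=X_{:J}\,G\,X_{I:}.$$

So these matrices $X$ form a closed, bounded, nonempty set, and a minimizer exists. Fix one. Let $P=X_{IJ}G$ and $Q=GX_{IJ}$ be the orthogonal projections onto the column and row spaces of $X_{IJ}$.

*Normal equations.* Let $R$ equal $Y-X$ on $\mathcal K$ and $0$ elsewhere, so that $\|R\|\le\zeta$. For any square $E$, the perturbations $X+tEX$ and $X+tXE$ have rank at most $d$. Differentiating the squared objective at $t=0$ gives $RX^\top=0$ and $X^\top R=0$.

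For $i\notin I$, row $i$ of $R$ is supported on $J$. Thus $R_{iJ}X_{IJ}^\top=0$, and so $R_{iJ}G=0$. Symmetrically, $GR_{Ia}=0$. Now multiply $X_{:J}^\top R_{:J}=0$ on the right by $Q$. The rows outside $I$ drop out, leaving $X_{IJ}^\top R_{IJ}Q=0$. Together with the skeleton identity, these facts give

$$X_{sa}=Y_{sJ}\,G\,Y_{Ia},\qquad PR_{IJ}Q=0.\tag{6}$$

*Expansion.* Since $B$ has the rank of $M$, we have $M_{sJ}=w^\top B$, $M_{Ia}=Bv$ and $M_{sa}=w^\top Bv$. Put $x=Z_{sJ}-w^\top\Delta$ and $y=Z_{Ia}-\Delta v$. Then

$$Y_{sJ}=w^\top X_{IJ}+x,\qquad Y_{Ia}=X_{IJ}v+y,\qquad\|x\|\le f,\qquad\|y\|\le g.$$

Substituting into (6) gives

$$X_{sa}-M_{sa}=w^\top\Delta v+xQv+w^\top Py+xGy.$$

As $R_{IJ}=Z_{IJ}-\Delta$, we also have $w^\top\Delta v+xv+w^\top y=\Lambda+w^\top R_{IJ}v$. Writing $w'=w-Pw$ and $v'=v-Qv$, we obtain

$$X_{sa}-M_{sa}-\Lambda=xGy-xv'-w'^\top y+w^\top R_{IJ}v.\tag{7}$$

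*The four terms.* We have $w=BB^+w$ and $B-PB=-(\Delta-P\Delta)$. Hence $\|w'\|\le2\zeta\|w\|/\sigma\le f/\sigma$. Likewise $\|v'\|\le g/\sigma$. So the first three terms of (7) have total size at most $4fg/\sigma$. By (6), the last term equals $w'^\top R_{IJ}v+(Pw)^\top R_{IJ}v'$. Its size is at most $(f\zeta\|v\|+g\zeta\|w\|)/\sigma\le fg/\sigma$. ∎

We may draw in advance an independent i.i.d. sequence of observations for each pair, and reveal the $t$-th one at the $t$-th visit. Let $Z_\omega$ be the average of the first $m$ observations of $\omega$, minus $\theta_\omega$. Its $k$-th coordinate is the entry $Z^k_\omega$ of a noise matrix $Z^k$. The vectors $Z_\omega$ are independent of each other and of $I$ and $J$.

**Lemma 4 (Noise).** *The following hold for every $m\ge1$.*

*(a) Let $c^k_\omega$ be fixed numbers with $\sum_\omega\max_k(c_\omega^k)^2\le1$. Except with probability $e^{-S}$,*

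$$\sum_k\Big|\sum_\omega c^k_\omega Z^k_\omega\Big|\le5\sqrt{S/m}.$$

*In particular, this bound applies to $\|Z_\omega\|_1$ for a fixed pair $\omega$.*

*(b) For a fixed set $\mathcal F$ of pairs, $\sum_{\omega\in\mathcal F}\|Z_\omega\|^2\lesssim|\mathcal F|/m$ except with probability $e^{-|\mathcal F|}$.*

*Proof.* (a) As in [17], replace the absolute values by fixed signs. The resulting sum has mean zero. Changing one observation of $\omega$ changes it by at most $4\max_k|c^k_\omega|/m$. By McDiarmid's inequality, it exceeds $5\sqrt{S/m}$ with probability at most $e^{-25S/8}$. Take a union bound over the $2^{S+1}$ choices of signs.

(b) Let $\xi_\omega=\sqrt m\,\|Z_\omega\|$. Then $\mathbb E\xi_\omega^2\le2$, and one observation changes $\xi_\omega$ by at most $\sqrt{3/m}$. So $\Pr(\xi_\omega>\sqrt2+t)\le e^{-2t^2/3}$. Hence $\mathbb E\exp(c_0\xi_\omega^2)\le e$ for an absolute $c_0>0$. By independence and Markov's inequality, $\Pr(\sum_{\mathcal F}\xi_\omega^2>2|\mathcal F|/c_0)\le e^{-|\mathcal F|}$. ∎

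**Lemma 5 (Simulation, after [3]).** *Suppose that two MDPs have the same initial law and satisfy $\|\theta_\omega-\theta'_\omega\|_1\le\alpha$ for all $\omega$. Under any policy, the laws of their first $h$ pairs are within total variation distance $(h-1)\alpha/2$, and their values differ by at most $H\alpha$.*

*Proof.* Couple the trajectories so that each transition separates them with probability at most $\alpha/2$. This gives the first claim. The values then differ by at most $\alpha+(H-1)\alpha/2\le H\alpha$. ∎

### A.2 Proof of Theorem 2

Put $\eta=\epsilon/H$. For large $C$, (4) gives $|I|\ge\rho S/4$, $|J|\ge\rho A/4$, $m\ge m_0$, and

$$\sqrt{\frac Sm}\le\frac\eta{\sqrt C},\qquad\frac{\kappa^2\nu^2}{\rho m\eta^2}\le\frac{\kappa^2\nu^2}{C\rho S}\le\frac1{C^2}.\tag{8}$$

We will use the matrix Chernoff bound and Lemma 4 a total of $O(N^2)$ times, always with $|\mathcal F|\ge\rho n/4$. By (4), each use fails with probability at most $N^{1-C/32}$. For large $C$ these failures have total probability at most $N^{-3}$.

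**Exploration.** By Lemma 4(a) with $m_0$ in place of $m$, every navigation estimate has $\ell_1$ error at most $1/(4b)$.

Consider a block that begins with some pair open, and with all estimates then in use this accurate. By Markov's inequality, some policy reaches that pair's state within $b-1$ steps, and then plays the pair, with probability at least $1-D/b\ge1/2$. Apply Lemma 5 to trajectories stopped at their first open pair. For every policy, the true and estimated probabilities of playing an open pair differ by at most $1/8$. So, given the past, the block plays an open pair with probability at least $q=(1-\beta)/4$.

Call a block *successful* if it plays an open pair, or if it begins with an inaccurate estimate or with no open pair. The number of successes in $t$ blocks then dominates a $\mathrm{Binomial}(t,q)$ variable. Put $K=\rho SAm+SAm_0$. By the binomial Chernoff bound, $\lceil8(K+\log(1/\delta))/q\rceil$ blocks contain at least $K$ successes, except with probability $\delta$.

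When the estimates are accurate, $K$ successes exhaust all quotas. An episode contains $\lfloor H/b\rfloor\ge H/(6D)$ blocks, and (5) follows.

**Size of the signal.** Entering a state $k$ from another state takes expected time at least $1/\max_\omega M^k_\omega$. So each transition matrix has an entry of size at least $1/D\ge\eta$. We may assume that the reward matrix also has an entry of size at least $\eta$, since otherwise every policy is $\epsilon$-optimal. Incoherence gives $|M^k_\omega|\le\sigma_1(M^k)\nu/\sqrt{SA}$. Thus every dynamic matrix has

$$\sigma_d(M^k)\ge\frac{\eta\sqrt{SA}}{\kappa\nu}.$$

Apply the matrix Chernoff bound to both singular factors of every $M^k$, and fix $I$ and $J$ for which all its conclusions hold. Since $M^k_{IJ}=U_I\Sigma V_J^\top$,

$$\sigma_d(M^k_{IJ})\ge\sigma:=\frac{\rho\eta\sqrt{SA}}{8\kappa\nu}.$$

Let $\zeta_k=\|Z^k\|_{\mathcal K}$. Lemma 4(b) gives, for all $s$ and $a$,

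$$\sum_k\zeta_k^2\lesssim\frac{\rho SA}m,\qquad\sum_k\|Z^k_{sJ}\|^2\lesssim\frac Am,\qquad\sum_k\|Z^k_{Ia}\|^2\lesssim\frac Sm.\tag{9}$$

By (8) and (9), $\zeta_k/\sigma\lesssim1/C$. So Lemma 3 applies to every $M^k$.

**The linear terms.** Fix $(s,a)\notin\mathcal K$, and give the quantities of Lemma 3 an index $k$. In terms of the SVD of $M^k$,

$$(w^k)^\top=U_s(U_I^\top U_I)^{-1}U_I^\top,$$

and symmetrically for $v^k$. Consequently

$$|w^k_i|\le\frac{2\nu}{|I|},\quad\|w^k\|^2\le\frac{2\nu}{|I|},\qquad|v^k_j|\le\frac{2\nu}{|J|},\quad\|v^k\|^2\le\frac{2\nu}{|J|}.\tag{10}$$

By (4), both $\sum_i\max_k(w^k_i)^2$ and $\sum_j\max_k(v^k_j)^2$ are at most $16/C\le1/3$. The coefficients of $\Lambda_k$ are $v_j^k$, $w_i^k$ and $-w_i^kv_j^k$, and they do not depend on the noise. Since $\frac13+\frac13+\frac19\le1$, Lemma 4(a) and (8) give

$$\sum_k|\Lambda_k|\le5\eta/\sqrt C.$$

**The remainders.** By (9) and (10), $\sum_kf_k^2\lesssim\nu A/m$ and $\sum_kg_k^2\lesssim\nu S/m$. Cauchy–Schwarz and (8) give

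$$\sum_k\frac{f_kg_k}\sigma\lesssim\frac{\nu\sqrt{SA}}{m\sigma}=\frac{8\kappa\nu^2}{\rho m\eta}\le\frac{8\eta}{C^2}.$$

**Combining the bounds.** For large $C$, the inferred vector of every pair outside $\mathcal K$ has $\ell_1$ error at most $\eta/4$. The same holds on $\mathcal K$ by Lemma 4(a). Passing to a nearest valid vector at most doubles the error. By Lemma 5, the value of every policy is then estimated to within $H\eta/2=\epsilon/2$. Hence $\tilde\pi$ is $\epsilon$-optimal. ∎

### A.3 Two Remarks

**The ranks need not be given.** Let $\tau$ be the bound on $\zeta_k$ from (9), an absolute constant times $\sqrt{\rho SA/m}$. The proof shows that $\tau\le\sigma/4$. At the true rank, the optimal value of (1) is at most $\tau$. At any smaller rank it is at least $\sigma-\tau\ge3\tau$, as the block $I\times J$ shows. So the agent can use the least rank at which the optimal value is at most $\tau$.

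**The range $D<H<2D$.** Put $\gamma=1-D/H$, $b=H$ and $m_0=\lceil100Sb^2/\gamma^2\rceil$, and use the quota $\max\{m,m_0\}$ on $\mathcal K$. The exploration argument then gives $q=(1-\beta)\gamma/2$, and the rest is unchanged. Thus (5) and (3) hold with an extra factor $\gamma^{-3}$. We do not claim a bound that is uniform as $D/H\to1$.

## Appendix B: Proof of Proposition 1

**The MDP.** Divide the $L^6$ states into levels $1,\dots,L$. Each of the first $L-1$ levels has $W=L^4$ states, and level $L$ has the rest. Episodes start uniformly in level $1$. The reward is $1$ in level $L$ and $0$ elsewhere.

Half of the actions go *back*, to a uniform state of level $1$. The others go *forward*: from level $l<L$ to a uniform state of level $l+1$, and from level $L$ to a uniform state of level $2$.

Each dynamic matrix is a multiple of the indicator of a rectangle with at least $W$ rows and at least $A/2$ columns. So we may take $r=\kappa=1$, $\mu_0=L^2$ and $\mu_1=\sqrt2L$. The threshold for $\rho$ in (2) is then $O(L^{-2})$.

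One back step followed by at most $L-1$ forward steps reaches any given state with probability at least $1/S$. Hence $D\le LS=L^7$. Always going forward shows that $V^*\ge1/L$.

**The walk rarely reaches level $L$.** Put $\lambda=1-\beta/2$ if $\beta>0$, and $\lambda=1/2$ if $\beta=0$. Run curious walking, without its stopping rule, for $T=\lfloor\lambda^{-L/2}\rfloor$ episodes. Let $F_l$ count the steps taken from level $l$, and put $K=WAm(1+\log W)$. We claim that

$$\mathbb EF_{l+1}\le\lambda\,\mathbb EF_l+2K\qquad(2\le l\le L-2).\tag{11}$$

Every step from level $l+1$ follows a forward step from level $l$. If $\beta>0$, each step goes back with probability at least $\beta/2$, which proves (11).

Now let $\beta=0$, and call a level *finished* when all its states are $\rho$-known. A state is $\rho$-known after at most $Am$ visits, and successive visits to a level are independent and uniform in it. By $Am$ rounds of coupon collecting, the expected number of steps taken from a level of size $W$ while it is unfinished is at most $K$. So the forward steps from level $l$ made while level $l$ or $l+1$ is unfinished contribute at most $2K$ to $\mathbb EF_{l+1}$.

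Once both levels are finished, all forward actions in level $l$ have score $0$. The maximizers are then either all actions or only back actions. So the step goes forward with probability at most $1/2$. This proves (11).

Iterating (11) gives

$$\mathbb EF_L\le\mathbb EF_{L-1}\le\lambda^{L-3}TH+\frac{2K}{1-\lambda}=O(K).$$

**GIM keeps exploring and earns little.** By Markov's inequality, $F_L\le LWAm$ with probability $1-o(1)$. On this event at most $LWA$ pairs of level $L$ become known. The other levels contain fewer than $LWA$ pairs. For large $L$,

$$2LWA+H=2L^{11}+L^8<\rho L^{12}=\rho SA.$$

So at the start of each of the $T$ episodes, GIM is too far from its stopping rule to meet it during that episode. Its policy in each of them is therefore that of the walk.

Let $v_t$ be the value of the walk's policy in episode $t$. Then $\mathbb E\sum_tv_t=\mathbb EF_L/H$ is at most polynomial in $L$, while $T=e^{\Omega(L)}$. By Markov's inequality, with probability $1-o(1)$ at least $T/2$ episodes have $v_t<1/(2L)\le V^*-\epsilon$. ∎
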